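# Strong Abstraction Does Not Create Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a high-level causal model contain confounding that is absent from the low-level model that it abstracts? We show that, for the strong abstractions of Beckers and Halpern (2019), it cannot, provided that both models are acyclic and each low-level variable has noise of its own that can give it any value. Nothing else is assumed about the equations, the ranges, or the abstraction map. The reason is that such an abstraction, even when it is not constructive on states, is constructive on equations: the abstraction map determines disjoint blocks of low-level variables, and each high-level equation is determined by the equations of one block. We use this to find all acyclic strong abstractions of a model whose variables are pure noise, and to characterize the pairs of causal diagrams that strong abstraction can relate. We also show that any two abstractions of a noisy model that allow the empty intervention agree about the effects that their shared variables have on one another.

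## 1 Introduction

A modeler who passes from a detailed description of a system to a coarse one would like to keep the assumptions that made the detailed description useful. Often the most valuable of these is the absence of confounding. Suppose that a neuroscientist believes that the random disturbances acting on different neurons are independent. She then builds a model with a few cognitive variables, each a function of the state of many neurons, and the same neuron may contribute to several of them. May she treat the disturbances acting on the cognitive variables as independent? If so, she can compute their effects on one another from observations and the causal order (Pearl 2000). If not, she has acquired hidden common causes merely by changing her vocabulary.

Beckers and Halpern (2019) (BH from now on), building on Rubenstein et al. (2017), give definitions that make this question precise. In their *constructive* abstractions, each high-level variable is a function of its own cluster of low-level variables. With disjoint clusters, confounding can be tracked cluster by cluster (Anand et al. 2023; Xia and Bareinboim 2024). In their *strong* abstractions, no clusters are given. The map $\tau$ from low-level states to high-level states is arbitrary, as long as it treats interventions correctly.

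BH conjectured that strong abstractions are constructive, up to technical conditions. Massidda, Magliacane, and Bacciu (2024) obtained this conclusion for linear models and linear $\tau$, under further assumptions. They also associated with each high-level variable the block of low-level variables that contribute to its noise, and deduced that these blocks are disjoint from the *assumption* that the high-level model is unconfounded. Fan and Zhang (2026) recently showed that the conjecture fails badly for nonlinear $\tau$. For each $m$, a single model with no edges has strong abstractions with every directed acyclic graph on $m$ nodes. So abstraction can create causal edges, and one might expect that it can create confounding too. Indeed, Zhu et al. (2024) show that aggregation can do so when the effect of a high-level intervention depends on how it is implemented.

In this paper, we show that strong abstraction cannot. We assume that the models are acyclic and that the low-level model is *noisy*, meaning that each variable has a private exogenous variable that can give it any value. We prove that $\tau$ then determines disjoint blocks of low-level variables, one for each high-level variable. The *value* of a high-level variable may depend on many blocks, but its *equation* depends on only one. This can be viewed as the true part of the BH conjecture. It requires no linearity or faithfulness, and it allows the low-level model to be confounded. It also holds for a weakening of strong abstraction, due to Fan and Zhang, that admits sums and averages.

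Two classifications follow. The first shows that the recursive form of Fan and Zhang's examples is forced, and says exactly which recursions give strong abstractions. The second says exactly which pairs of causal diagrams can be related: directed edges are unconstrained, while bidirected edges must be inherited.

Since directed edges can be created so freely, one may worry that they are arbitrary. We finish by showing that they are not. Two abstractions of a noisy model, both of which describe what happens without intervention, never disagree about the effect of one high-level quantity on another.

## 2 Causal models and abstractions: a review

We follow BH, with somewhat lighter notation. A *causal model* $M$ has finite sets $\mathcal U$ and $\mathcal V$ of exogenous and endogenous variables. Each variable $X$ has a nonempty range $\mathcal R(X)$, which may be infinite. We assume that each endogenous variable has at least two values. A *context* is a setting $u$ of $\mathcal U$, and a *state* is a setting $v$ of $\mathcal V$.

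Each $X\in\mathcal V$ has an equation $F_X$ that gives its value in terms of the other variables. We write $F_X^u$ for the function of the other endogenous variables that results from fixing the context $u$. A function *depends* on an argument if changing only that argument can change its value.

A model is *recursive* if, in each context, the endogenous variables can be ordered so that each equation depends only on earlier variables. It is *acyclic* (BH say *strongly recursive*) if one order works in all contexts. **Unless we say otherwise, all models are acyclic.**

An *intervention* $i$ sets the variables in some set $\mathrm{dom}(i)\subseteq\mathcal V$ to constants. We write $i\subseteq i'$ if $i'$ extends $i$, and $\mathit{Rst}(i)$ for the set of states that agree with $i$. The solution of the equations in context $u$ under $i$ is $M(u,i)$, and $M(u)=M(u,\emptyset)$. Because solutions are unique, recursive models satisfy the familiar composition property (Galles and Pearl 1998):

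$$\text{if } i\subseteq i' \text{ and } M(u,i)\in \mathit{Rst}(i'), \text{ then } M(u,i')=M(u,i). \tag{1}$$

Throughout, $M_L$ is a low-level model with endogenous variables $X_1,\dots,X_n$, and $M_H$ is a high-level model with endogenous variables $Y_1,\dots,Y_m$. Both are listed in causal order. We abbreviate $(Y_1,\dots,Y_{t-1})$ as $Y_{<t}$, and use similar notation for other tuples.

Let $\tau=(\tau_1,\dots,\tau_m)$ map low-level states to high-level states. A low-level intervention $i$ *realizes* a high-level intervention $j$ if
$$\tau(\mathit{Rst}(i))=\mathit{Rst}(j).$$
In the notation of BH, $\omega_\tau(i)=j$. Let $\mathcal I^\tau_L$ be the set of low-level interventions that realize something. These notions involve only $\tau$, not the equations.

**Definition 2.1:** Let $\mathcal I_L\subseteq\mathcal I_L^\tau$. $(M_H,\mathcal I_H)$ is a *$\tau$-abstraction* of $(M_L,\mathcal I_L)$ if $\tau$ is surjective, $\mathcal I_H=\omega_\tau(\mathcal I_L)$, and there is a surjection $\tau_{\mathcal U}$ from low-level contexts to high-level contexts such that
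$$\tau(M_L(u,i))=M_H(\tau_{\mathcal U}(u),\omega_\tau(i))\tag{2}$$
for all $u$ and all $i\in\mathcal I_L$. $M_H$ is a *strong* $\tau$-abstraction of $M_L$ if this holds with $\mathcal I_L=\mathcal I^\tau_L$ and with $\mathcal I_H$ the set $\mathcal I_H^*$ of all high-level interventions. ∎

Fan and Zhang (2026) point out that strong abstraction excludes some natural maps. If $\tau(x_1,x_2)=x_1+x_2$ on the reals, then $X_1\gets 0$ realizes the empty intervention, so it is required to have no effect. They propose a smaller set of interventions, which they call $\mathcal J_\tau$. The next definition is theirs, apart from the names "targeted" and "semi-strong".

**Definition 2.2:** $X$ is *relevant to* $Y_t$ if $\tau_t$ depends on $X$, and *irrelevant* if it is relevant to no $Y_t$. An intervention $i\in\mathcal I^\tau_L$ is *targeted* if each variable that it sets is either irrelevant or relevant to some variable that $\omega_\tau(i)$ sets. Let $\mathcal J_\tau$ be the set of targeted interventions. $M_H$ is a *semi-strong* $\tau$-abstraction of $M_L$ if $(M_H,\mathcal I_H^*)$ is a $\tau$-abstraction of $(M_L,\mathcal J_\tau)$. ∎

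Suppose that $i$ realizes $j$, and delete from $i$ the variables that are not relevant to any variable set by $j$. This enlarges $\mathit{Rst}(i)$ while keeping its image inside $\mathit{Rst}(j)$, so the result is a targeted realizer of $j$. Thus every strong abstraction is semi-strong. We call $\tau$ *constructive* if no variable is relevant to two high-level variables.

To discuss confounding, we must take some care. The exogenous variables of $M_H$ can be repackaged at will without affecting Definition 2.1. What matters is which of the actual, low-level sources of variation reach which high-level equations.

**Definition 2.3:** The *diagram* of a model has the endogenous variables as nodes. It has an edge $X\to X'$ if $F_{X'}$ depends on $X$. It has an edge $X\leftrightarrow X'$, for $X\ne X'$, if $F_X$ and $F_{X'}$ depend on a common exogenous variable. Given an abstraction, let $G_t^u$ be the equation of $Y_t$ in context $\tau_{\mathcal U}(u)$, viewed as a function of $Y_{<t}$. The *pullback* of $M_H$ is the model that has the exogenous variables of $M_L$ and, in context $u$, the equations $Y_t=G_t^u(Y_{<t})$. ∎

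## 3 What abstraction can and cannot create

We first explain why an assumption about noise is needed. We then state the main theorem and draw its consequences. The proofs are deferred to the appendix.

### 3.1 Noise

A model has *unique exogenous variables (uev)* if each endogenous variable has an exogenous variable of its own and depends on no other. Having uev at the low level does not by itself constrain the high level at all.

**Proposition 3.1:** *Every model with at least two endogenous variables is a strong abstraction of a model with uev that has two endogenous variables and no edges.*

In the proof, one low-level variable is a control knob whose positions are high-level interventions. The knob never moves unless someone intervenes on it. The following condition rules out such variables.

**Definition 3.2:** A model is *noisy* if, for each endogenous variable $X$, there is an exogenous variable $U_X$, the *noise* of $X$, such that

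- no equation other than $F_X$ depends on $U_X$; and
- for each $x\in\mathcal R(X)$ and each setting of all the variables other than $X$ and $U_X$, some value of $U_X$ makes $F_X$ equal to $x$.

The remaining exogenous variables are *background* variables. ∎

Real-valued models with equations $X=f_X(\dots)+U_X$, where $U_X$ ranges over $\mathbb R$, are noisy. So is every model with uev in which each state occurs in some context. Background variables may affect any number of equations, so a noisy model can be confounded.

### 3.2 Blocks

Noise does not make $\tau$ constructive. Here is a small finite instance of the phenomenon found by Fan and Zhang.

**Example 3.3:** Let $X_1,X_2,X_3$ be binary, with $X_k=U_k$. Let $\tau(x_1,x_2,x_3)$ be $(0,x_2)$ if $x_1=0$ and $(1,x_3)$ if $x_1=1$. In $M_H$, take $Y_1=U_1$, and let $Y_2$ be $U_2$ if $Y_1=0$ and $U_3$ if $Y_1=1$. Then $X_1\gets a$ realizes $Y_1\gets a$, and $(X_2,X_3)\gets(b,b)$ realizes $Y_2\gets b$. By Theorem 3.10 below, $M_H$ is a strong $\tau$-abstraction of $M_L$. The variable $X_1$ is relevant to both $Y_1$ and $Y_2$. Nevertheless, its noise enters only the equation for $Y_1$. ∎

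To see which high-level variable a shared low-level variable belongs to, we look at which interventions must leave it alone.

**Definition 3.4:** The *block* $Z_t$ of $Y_t$ consists of the low-level variables $X$ with the following property: for some intervention $j$ that sets all the high-level variables except $Y_t$, no targeted realizer of $j$ sets $X$. ∎

The blocks are determined by $\tau$ alone. If $\tau$ is constructive and surjective, then $Z_t$ is the set of variables relevant to $Y_t$. In Example 3.3, $Z_1=\{X_1\}$ and $Z_2=\{X_2,X_3\}$. We can now state our main result.

**Theorem 3.5:** *Suppose that $M_L$ is noisy and that $M_H$ is a semi-strong (for instance, a strong) $\tau$-abstraction of $M_L$. Then*

- *(a) the blocks $Z_1,\dots,Z_m$ are nonempty and pairwise disjoint, and every variable in $Z_t$ is relevant to $Y_t$;*
- *(b) if $F_X^u=F_X^{u'}$ for all $X\in Z_t$, then $G_t^u=G_t^{u'}$;*
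- *(c) for each context $u$, setting $a$ of $Y_{<t}$, and value $y$ of $Y_t$, there is a context $u'$ that differs from $u$ only in the noise of variables in $Z_t$ such that $G_t^{u'}(a)=y$.*

In particular, $m\le n$, in contrast to Proposition 3.1. Moreover, the pullback of $M_H$ is again noisy, once the noise of each block is merged into one variable. So the theorem can be applied repeatedly along a chain of abstractions.

The idea of the proof is as follows. Suppose that the noise of $X$ affects an early high-level variable $A$. Then a targeted realizer of an intervention on the later variables must leave $X$ alone, so the later variables can be controlled without $X$. From this we deduce that a targeted realizer of $A\gets a$ remains one when it is extended to set $X$ as well. By (2), the noise of $X$ then has no effect once $A$ is fixed. The difficulty lies in the middle step. The realizers for the early and the late variables may set the same low-level variable to different values, so they cannot simply be combined. We get around this by using the noise to imitate the two realizers in two different counterfactual situations within a single context.

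The next result answers the neuroscientist's question.

**Corollary 3.6:** *Under the assumptions of Theorem 3.5, suppose that $M_L$ has uev. Then no exogenous variable affects two equations of the pullback. Suppose also that there are countably many contexts, and that $\Pr_L$ has full support and makes the exogenous variables independent. Let $\Pr_H=\tau_{\mathcal U}(\Pr_L)$. Then, for every high-level intervention $j$ and $y\in\mathit{Rst}(j)$, the probability of $y$ under $j$ is*
$${\Pr}_H^{\,j}(y)=\prod_{Y_t\notin\mathrm{dom}(j)}{\Pr}_H(y_t\mid y_{<t}).$$

Of course, marginalizing a common cause does create confounding. This does not contradict Corollary 3.6. An intervention on a marginalized variable is a targeted realizer of the empty intervention, so a semi-strong abstraction can ignore only variables that make no difference.

To accommodate marginalization, Fan and Zhang consider the set $\mathcal J^{\rm rel}_\tau$ of targeted interventions that set no irrelevant variable. For this set, marginalization turns out to be the only source of new confounding.

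**Corollary 3.7:** *Suppose that $M_L$ is noisy and $(M_H,\mathcal I_H^*)$ is a $\tau$-abstraction of $(M_L,\mathcal J_\tau^{\rm rel})$. Let $M_L^-$ be the result of eliminating the irrelevant variables from $M_L$ by substituting their equations. Then the conclusions of Theorem 3.5 hold with $M_L^-$ in place of $M_L$.*

Proposition 3.1 shows that Theorem 3.5 needs noise. The next two examples show that it also needs its assumptions on the allowed interventions and on the high-level order.

**Example 3.8:** Let $X_1$ and $X_2$ have range $\{0,1,*\}$, let $X_3$ be binary, and let $X_k=U_k$. For $t=1,2$, let $\tau_t$ be $x_t$ if $x_t\ne *$, and $x_3$ otherwise. In $M_H$, let $Y_t$ be $U_t$ if $U_t\neq *$, and $U_3$ otherwise. Let $\mathcal I_L$ consist of the interventions that set a subset of $\{X_1,X_2\}$ to binary values. Then $(M_H,\mathcal I^*_H)$ is a $\tau$-abstraction of $(M_L,\mathcal I_L)$. No variable is irrelevant, yet $U_3$ confounds $Y_1$ and $Y_2$. So it is not enough that all high-level interventions be allowed. Here (2) fails for $(X_1,X_3)\gets(0,0)$, which is a targeted realizer of $Y_1\gets0$. ∎

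**Example 3.9:** Keep the low-level ranges of Example 3.8. Let $X_1=U_1$, $X_2=U_2$, and $X_3=U_3\oplus s(X_1,X_2)$, where $\oplus$ is addition modulo 2. Here $s(c,*)=c$ and $s(*,c)=1-c$ for $c\in\{0,1\}$, and $s=0$ elsewhere. This model is noisy and has uev.

Let $\tau(x_1,x_2,x_3)=(*,*)$ if exactly one of $x_1,x_2$ is $*$ and the other differs from $x_3$. Otherwise, let $\tau(x_1,x_2,x_3)=(x_1,x_2)$. In $M_H$, the value $*$ is contagious, and $U_3$ determines the direction of contagion:

- if $U_3=0$, then $Y_1=U_1$, and $Y_2$ is $*$ if $Y_1=*$ and $U_2$ otherwise;
- if $U_3=1$, then $Y_2=U_2$, and $Y_1$ is $*$ if $Y_2=*$ and $U_1$ otherwise.

We claim that $M_H$ is a strong $\tau$-abstraction of $M_L$. The map $\tau$ is onto $\{0,1,*\}^2$, and (2) holds for the empty intervention by the choice of $s$. We go through the remaining interventions, with $c\in\{0,1\}$.

- $X_1\gets *$ realizes $Y_1\gets *$. Its outcome is $(*,*)$ if $u_3=0$ and $(*,u_2)$ if $u_3=1$, as required.
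- $(X_1,X_3)\gets(c,c)$ realizes $Y_1\gets c$. Its outcome is $(c,u_2)$, as required.
- For $X_3\gets c$, for $X_1\gets c$, and for $(X_1,X_3)\gets(c,1-c)$, the image is a proper subset on which both coordinates vary. For $(X_1,X_3)\gets(*,c)$, it has two elements. So these realize nothing.
- The cases with $X_2$ in place of $X_1$ are symmetric, with the roles of $u_3=0$ and $u_3=1$ exchanged.
- If both $X_1$ and $X_2$ are set, then the image has at most two elements. So only an intervention on both $Y_1$ and $Y_2$ can be realized, and then (2) is trivial.

This proves the claim. Both high-level equations depend on $U_3$; each of them can be nonconstant, but never in the same context. The model $M_H$ is recursive but not acyclic. ∎

### 3.3 From blocks to diagrams

Call a model *free* if its equations are $X_k=U_k$, where $\mathcal R(U_k)=\mathcal R(X_k)$, and it has no other exogenous variables. We identify its contexts with its states. Fan and Zhang obtain their examples from a free model, by defining $\tau$ through a particular recursion. Theorem 3.5 lets us determine all the examples.

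**Theorem 3.10:** *Let $M_L$ be free. There is a strong $\tau$-abstraction of $M_L$ with causal order $Y_1,\dots,Y_m$ if and only if there are disjoint sets $Z_1,\dots,Z_m$ of low-level variables and functions $g_t:\mathcal R(Y_{<t})\times\mathcal R(Z_t)\to\mathcal R(Y_t)$ such that, for all $t$,*

- *(a) $\tau_t(v)=g_t(\tau_{<t}(v),v_{Z_t})$ for all states $v$;*
- *(b) for each $y\in\mathcal R(Y_t)$, there is a $z$ such that $g_t(a,z)=y$ for all $a$;*
- *(c) for each $a$, if $g_t(a,\cdot)$ depends on $X\in Z_t$, then fixing $X$ at any value makes $g_t(a,\cdot)$ fail to be onto $\mathcal R(Y_t)$.*

*When these conditions hold, the model whose equations in context $u$ are $Y_t=g_t(Y_{<t},u_{Z_t})$ is such an abstraction.*

Thus, the state of a block encodes a mechanism for its high-level variable, in the manner of the response-function variables of Balke and Pearl (1994). When all the encoded mechanisms are constant, $\tau$ is constructive.

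Combining the two theorems, we can say precisely what abstraction can do to a diagram. Call a finite nonempty graph with directed and bidirected edges *acyclic* if it has no directed cycle.

**Theorem 3.11:** *For acyclic graphs $\Gamma_L$ and $\Gamma_H$, the following are equivalent:*

- *(a) some noisy model with diagram $\Gamma_L$ has a strong abstraction whose pullback has diagram $\Gamma_H$;*
- *(b) some noisy model with diagram $\Gamma_L$ has a semi-strong abstraction whose pullback has diagram $\Gamma_H$;*
- *(c) there are disjoint nonempty sets $Z_Y$ of nodes of $\Gamma_L$, one for each node $Y$ of $\Gamma_H$, such that whenever $Y\leftrightarrow Y'$ in $\Gamma_H$, we have $X\leftrightarrow X'$ in $\Gamma_L$ for some $X\in Z_Y$ and $X'\in Z_{Y'}$.*

Note that (c) makes no mention of the directed edges of either graph.

### 3.4 Agreement between abstractions

If high-level edges need not reflect low-level edges, could two modelers use the same high-level quantities and disagree about their effects? They might choose different additional variables, or allow different low-level interventions. This is a version of the problem of ambiguous manipulations (Spirtes and Scheines 2004). Without noise, it does arise.

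**Example 3.12:** Let $X_1$ have range $\{0,1,2\}$ and equation $X_1=0$. Let $X_2=U$ be binary. Define $\tau$ by taking $A=\min(X_1,1)$, and taking $B=X_2$ unless $X_1=2$, in which case $B=1-X_2$. Both $X_1\gets1$ and $X_1\gets2$ realize $A\gets1$. With $\mathcal I_L=\{\emptyset,X_1\gets1\}$, the model $A=0$, $B=U$ is a $\tau$-abstraction. With $\mathcal I_L=\{\emptyset,X_1\gets 2\}$, so is the model $A=0$, $B=A\oplus U$. They disagree about whether $A$ affects $B$. ∎

Say that a variable is *shared* by a $\tau$-abstraction and a $\tau'$-abstraction of the same model if it occurs in both, and the corresponding components of $\tau$ and $\tau'$ are the same function.

**Theorem 3.13:** *Let $M_L$ be noisy. Let $(M_H,\mathcal I_H)$ be a $\tau$-abstraction of $(M_L,\mathcal I_L)$ and let $(M_H',\mathcal I_H')$ be a $\tau'$-abstraction of $(M_L,\mathcal I_L')$, where both $\mathcal I_L$ and $\mathcal I_L'$ contain the empty intervention. Suppose that $j\in\mathcal I_H\cap\mathcal I_H'$ sets only shared variables. Then, for every context $u$, the states $M_H(\tau_{\mathcal U}(u),j)$ and $M_H'(\tau'_{\mathcal U}(u),j)$ agree on all shared variables.*

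Here the abstractions need not be semi-strong, and the high-level models need only be recursive. The two modelers may implement $j$ by setting different low-level variables, and neither need allow the other's implementation. Taking $\tau=\tau'$, we see that the choice of allowed interventions determines which high-level predictions are made, but has no influence on what they are.

## 4 Discussion and Conclusions

Strong abstraction treats the two kinds of edges in a causal diagram very differently. Directed edges can appear and disappear with the choice of high-level variables, although their effects are fixed once the variables have been chosen. For noisy models, a bidirected edge always has a low-level source. So if a high-level model is confounded and is claimed to abstract a noisy, unconfounded one, then, apart from a failure of acyclicity, there are only two explanations. Either a common cause has been marginalized, or some targeted way of carrying out a high-level intervention does not have the predicted effect.

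Our results have two main limitations. First, they do not apply to low-level models with deterministic intermediate variables, such as ordinary neural networks. Proposition 3.1 shows that some substitute for noise would be needed there. Second, they concern exact abstraction. It would be useful to know whether an abstraction that is nearly correct can create only a little confounding, and how the bound depends on the amount of noise.

## Appendix: Proofs

**Proof of Proposition 3.1:** Let $M_H$ be the given model. Let $X_1$ range over the interventions on $M_H$ that leave at least one variable unset. Let $X_2$ range over the disjoint union of the contexts and the states of $M_H$. Each value $r$ of $X_2$ determines an acyclic system of equations for $Y_1,\dots,Y_m$. For a context, it is the system of $M_H$ in that context; for a state $y$, it is $Y_t=y_t$ for all $t$. Let $\tau(j,r)$ be the solution of this system under $j$.

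The equations of $M_L$ are $X_1=\emptyset$ and $X_2=U_2$. Here $U_2$ ranges over the contexts of $M_H$, and $U_1$ is a dummy variable. Let $\tau_{\mathcal U}(u_1,u_2)=u_2$.

Letting $r$ range over states shows that $\tau$ is surjective and that $X_1\gets j$ realizes $j$. Interventions that set all the high-level variables are realized by setting both $X_1$ and $X_2$. Condition (2) is immediate for these two kinds of intervention and for the empty one.

It remains to show that $X_2\gets r$ realizes nothing. Since $m\ge2$, each $Y_t\gets y$ is a value of $X_1$, so each $Y_t$ takes all its values on $\tau(\mathit{Rst}(X_2\gets r))$. Hence $X_2\gets r$ could realize only the empty intervention. Now every state $\tau(j,r)$ satisfies at least one equation of the system $r$. By choosing values in causal order, we can find a state that violates all of them. So the image is not the set of all states. ∎

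For the remaining proofs, write $U_k$ for the noise of $X_k$. A *slice* is the set of all contexts with given values of the background variables. We need four lemmas. The first uses only the fact that $M_L$ is noisy.

**Lemma A.1:** *Let $u$ be a context and $K$ a set of low-level variables. For each $X_k\in K$, let $x_k\in\mathcal R(X_k)$ and let $i_k$ be an intervention that does not set $X_k$. Then there is a context $u'$, differing from $u$ only in the noise of variables in $K$, such that $X_k=x_k$ in $M_L(u',i_k)$ for every $X_k\in K$.*

**Proof:** Treat the variables in $K$ in causal order. The values of $X_{<k}$ under $i_k$ do not depend on $U_k$. So, by Definition 3.2, we can choose $U_k$ to make $X_k=x_k$ under $i_k$. Later choices change only $U_l$ for $l>k$, which affects none of $X_1,\dots,X_k$ under any intervention. ∎

We often use the following special case.

> **(N)** If $i\subseteq i'$, then for every $u$ there is a $u'$, differing from $u$ only in the noise of variables in $\mathrm{dom}(i')\setminus\mathrm{dom}(i)$, such that $M_L(u',i)=M_L(u,i')$.

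To see this, apply Lemma A.1 with $K=\mathrm{dom}(i')\setminus\mathrm{dom}(i)$, with every $i_k$ equal to $i$, and with $x_k$ given by $i'$. Then $M_L(u',i)\in\mathit{Rst}(i')$, so $M_L(u',i)=M_L(u',i')$ by (1). This equals $M_L(u,i')$, because the noise of a variable has no effect when the variable is set. Taking $i=\emptyset$ and letting $i'$ set all variables, we see that every state occurs in every slice.

Now assume the hypotheses of Theorem 3.5, and fix a slice $S$. Write
$$H(u,j)=M_H(\tau_{\mathcal U}(u),j),\qquad H(u)=H(u,\emptyset).$$
The empty intervention is a targeted realizer of the empty intervention, so $H(u)=\tau(M_L(u))$. In particular, $H$ maps each slice onto the high-level states.

Let $C(j)$ be the set of variables $X_k$ such that the function $H(\cdot,j)$, restricted to $S$, depends on $U_k$. By (2),
$$\text{a targeted realizer of } j \text{ sets no variable in } C(j).\tag{3}$$

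**Lemma A.2:** *If $i$ is a targeted realizer of $j$, and $i^+\supseteq i$ sets no variable in $C(j)$, then $i^+$ realizes $j$.*

**Proof:** Clearly $\tau(\mathit{Rst}(i^+))\subseteq\mathit{Rst}(j)$. Let $y\in\mathit{Rst}(j)$. Choose $v\in\mathit{Rst}(i)$ with $\tau(v)=y$, and $u\in S$ with $M_L(u)=v$. By (1), $M_L(u,i)=v$, so $H(u,j)=y$. By (N), there is a $u'\in S$ that agrees with $u$ on the noise of $C(j)$ such that $M_L(u',i)=M_L(u,i^+)$. This state lies in $\mathit{Rst}(i^+)$, and its image under $\tau$ is $H(u',j)=H(u,j)=y$. ∎

**Lemma A.3:** *Every variable in $C(j)$ is relevant to some high-level variable that $j$ does not set.*

**Proof:** Suppose that $X$ is relevant to no variable outside $\mathrm{dom}(j)$. Let $i$ be a targeted realizer of $j$. If $i$ sets $X$, then $X\notin C(j)$ by (3). Otherwise, changing $X$ in a state in $\mathit{Rst}(i)$ does not change its image: the components in $\mathrm{dom}(j)$ are constant on $\mathit{Rst}(i)$, and the others do not depend on $X$. So adding any setting $X\gets x$ to $i$ gives a realizer of $j$. It is targeted, since $X$ is either irrelevant or relevant to a variable in $\mathrm{dom}(j)$. Again $X\notin C(j)$ by (3). ∎

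For $0\le t\le m$, let $D_t$ be the set of variables $X_k$ such that the first $t$ components of $H$, restricted to $S$, depend on $U_k$. Thus $\emptyset=D_0\subseteq D_1\subseteq\dots\subseteq D_m$. Since $M_H$ is acyclic, intervening on $Y_{>t}$ does not affect $Y_{\le t}$. Hence, for every setting $b$ of $Y_{>t}$,
$$C(Y_{>t}\gets b)=D_t.\tag{4}$$
The next lemma is the key step.

**Lemma A.4:** *If $1\le t<m$ and $a$ is a setting of $Y_{\le t}$, then $D_t\cap C(Y_{\le t}\gets a)=\emptyset$.*

**Proof:** Let $X\in D_t$, and let $i$ be a targeted realizer of $Y_{\le t}\gets a$. If $i$ sets $X$, we are done by (3). Otherwise, let $i^+$ be $i$ together with an arbitrary setting $X\gets x$. It suffices to show that $i^+$ realizes $Y_{\le t}\gets a$. Indeed, $X$ is relevant to one of $Y_1,\dots,Y_t$ by (4) and Lemma A.3, so $i^+$ is then targeted, and (3) applies.

Since $i^+\supseteq i$, we need only find, for each setting $b$ of $Y_{>t}$, a state $v\in\mathit{Rst}(i^+)$ with $\tau(v)=(a,b)$. Let $i'$ be a targeted realizer of $Y_{>t}\gets b$. By (3) and (4), $i'$ sets no variable in $D_t$; in particular, it does not set $X$. Let $i_0$ be the restriction of $i$ to
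$$\mathrm{dom}(i)\cap\mathrm{dom}(i')=\mathrm{dom}(i^+)\cap\mathrm{dom}(i').$$
By Lemma A.1, there is a context $u\in S$ such that

- each variable in $\mathrm{dom}(i')$ has the value prescribed by $i'$ in the state $M_L(u)$; and
- each variable in $\mathrm{dom}(i^+)\setminus\mathrm{dom}(i')$ has the value prescribed by $i^+$ in the state $M_L(u,i_0)$.

Let $v=M_L(u,i_0)$. By the second condition, $v\in\mathit{Rst}(i^+)\subseteq\mathit{Rst}(i)$. Hence $\tau_{\le t}(v)=a$, and $v=M_L(u,i)$ by (1).

We now compute $H(u)$. By the first condition, $M_L(u)\in\mathit{Rst}(i')$, so the last $m-t$ components of $H(u)$ are $b$. By (N), $v=M_L(u')$ for some $u'$ that differs from $u$ only in the noise of $\mathrm{dom}(i_0)$. This set is contained in $\mathrm{dom}(i')$, and so is disjoint from $D_t$. The first $t$ components of $H(u)$ are therefore those of $H(u')=\tau(v)$, namely $a$. Thus $H(u)=(a,b)$.

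Applying (1) in $M_H$ gives $H(u,Y_{\le t}\gets a)=(a,b)$. By (2), $\tau(v)=\tau(M_L(u,i))=(a,b)$, as needed. ∎

**Proof of Theorem 3.5:** Let $E_t$ be the set of interventions that set all the high-level variables except $Y_t$. Let $C_t=\bigcup_{j\in E_t}C(j)$. Let $P_t$ be the set of variables that are relevant to $Y_t$ and to no other high-level variable.

We first identify the blocks. Let $j\in E_t$. A targeted realizer of $j$ sets no variable in $C(j)$, by (3), and none in $P_t$, by Definition 2.2. Take one such realizer, and extend it arbitrarily to all the variables outside $C(j)\cup P_t$. Call the result $i_j$. It realizes $j$ by Lemma A.2. It is targeted, because a variable outside $P_t$ is either irrelevant or relevant to some $Y_s$ with $s\ne t$. So the variables that no targeted realizer of $j$ sets are exactly those in $C(j)\cup P_t$. Therefore
$$Z_t=C_t\cup P_t,$$
and $i_j$ sets every variable outside $Z_t$.

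For (b), let $u$ and $u'$ be any contexts, not necessarily in $S$, in which the variables in $Z_t$ have the same equations. For each $j\in E_t$, we have $M_L(u,i_j)=M_L(u',i_j)$, and so $H(u,j)=H(u',j)$ by (2). If $j$ sets $Y_{<t}$ to $a$, then component $t$ of $H(u,j)$ is $G_t^u(a)$. Hence $G_t^u=G_t^{u'}$.

For (a), we claim that
$$C_t\subseteq D_t\setminus D_{t-1}.\tag{5}$$
Fix a setting $a$ of $Y_{<t}$. We must show that, for $u\in S$, the value $G_t^u(a)$ depends only on the noise of $D_t\setminus D_{t-1}$. This value is component $t$ of $H(u,Y_{<t}\gets a)$. So it does not depend on the noise of $D_{t-1}$, by Lemma A.4 if $t>1$ and trivially if $t=1$.

Choose $u_a\in S$ such that the first $t-1$ components of $H(u_a)$ are $a$. Given $u\in S$, let $u^*$ agree with $u_a$ on the noise of $D_{t-1}$ and with $u$ elsewhere. By the definition of $D_{t-1}$, the first $t-1$ components of $H(u^*)$ are $a$. Hence
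$$G_t^u(a)=G_t^{u^*}(a)=H(u^*)_t .$$
The right-hand side does not depend on the noise of variables outside $D_t$. This proves (5).

By (5), the sets $C_t$ are pairwise disjoint. By Lemma A.3, every variable in $C_t$, and hence in $Z_t$, is relevant to $Y_t$. So $Z_t$ is disjoint from $P_s$ for $s\neq t$. It follows that the blocks are pairwise disjoint. If $Z_t$ were empty, then $i_j$ would set every low-level variable, and $\mathit{Rst}(j)$ would be a single state for $j\in E_t$. This is impossible, since $Y_t$ has at least two values.

For (c), choose $u''$ in the slice of $u$ such that the first $t$ components of $H(u'')$ are $(a,y)$. Then $G_t^{u''}(a)=y$. Let $u'$ agree with $u''$ on the noise of $Z_t$ and with $u$ elsewhere. The variables in $Z_t$ have the same equations in $u'$ and $u''$, so $G_t^{u'}(a)=y$ by (b). ∎

**Proof of Corollary 3.6:** With uev, Theorem 3.5(b) shows that $G_t^u$ depends only on the noise of $Z_t$. The blocks are disjoint, which gives the first claim.

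Let $p_t(y_t\mid y_{<t})$ be the probability of the event $G_t^u(y_{<t})=y_t$. These events are independent for different $t$. For $y\in\mathit{Rst}(j)$, we have $H(u,j)=y$ exactly when the event holds for all $t$ with $Y_t\notin\mathrm{dom}(j)$. So $\Pr_H^{\,j}(y)$ is the product of the corresponding $p_t$. In the same way, $\Pr_H(y_{\le t})=\prod_{s\le t}p_s(y_s\mid y_{<s})$. This is positive, since every high-level state occurs in some context. Hence $p_t(y_t\mid y_{<t})=\Pr_H(y_t\mid y_{<t})$. ∎

**Proof of Corollary 3.7:** In $M_L^-$, the equation of a remaining variable $X_k$ is $F_{X_k}$, with each earlier irrelevant variable replaced by its solution in terms of the context and the earlier remaining variables. These solutions involve only background variables, the noise of irrelevant variables, and those earlier endogenous variables. So $M_L^-$ is acyclic and noisy.

We can view $\tau$ as a function on the states of $M_L^-$. Its targeted interventions are then exactly those in $\mathcal J^{\rm rel}_\tau$, and they realize the same high-level interventions as before. Under each of them, $M_L$ and $M_L^-$ give the remaining variables the same values. Thus $M_H$ is a semi-strong $\tau$-abstraction of $M_L^-$. ∎

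**Proof of Theorem 3.10:** Suppose that $M_H$ is a strong $\tau$-abstraction of $M_L$, and let $Z_1,\dots,Z_m$ be the blocks. By Theorem 3.5(b), we can write $G_t^u(a)=g_t(a,u_{Z_t})$. Since $\tau(u)=H(u)$, condition (a) holds. By induction, $\tau_{<t}$ depends only on the variables in $Z_1\cup\dots\cup Z_{t-1}$.

For (b), let $i$ realize $Y_t\gets y$, and let $z$ be any setting of $Z_t$ consistent with $i$. Given $a$, choose $v\in\mathit{Rst}(i)$ with $\tau_{<t}(v)=a$. Replacing $v_{Z_t}$ by $z$ keeps the state in $\mathit{Rst}(i)$ and does not change $\tau_{<t}$. So $g_t(a,z)=y$.

For (c), suppose that $g_t(a,\cdot)$ is still onto when $X\in Z_t$ is fixed at $x$. Choose a setting $b$ of $Y_{>t}$. Let $i$ set $X$ to $x$, and set the blocks other than $Z_t$ to the values that (b) provides for the components of $a$ and $b$. Then $i$ realizes $(Y_{<t},Y_{>t})\gets(a,b)$. By (2), for every $z$, changing the value of $X$ in $z$ to $x$ leaves $g_t(a,z)$ unchanged. So $g_t(a,\cdot)$ does not depend on $X$.

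Conversely, suppose that (a)–(c) hold. Let $M_H$ be the model in the statement, and let $\tau_{\mathcal U}$ be the identity. Given $j$, set $Z_t$, for each $Y_t\in\mathrm{dom}(j)$, to the value that (b) provides. The image of this intervention is contained in $\mathit{Rst}(j)$. Applying (b) to the other sets $Z_s$ shows that it is all of $\mathit{Rst}(j)$. So every $j$ is realized and, taking $j=\emptyset$, $\tau$ is surjective.

Now let $i$ be any realizer of $j$. Let $v=M_L(u,i)$ and $y=\tau(v)$, so that $y\in\mathit{Rst}(j)$. Suppose that $Y_t\notin\mathrm{dom}(j)$, and let $a=y_{<t}$. Every state obtained from $y$ by changing $Y_t$ lies in $\mathit{Rst}(j)=\tau(\mathit{Rst}(i))$. So $g_t(a,\cdot)$ is onto even on the settings of $Z_t$ consistent with $i$. By (c), $i$ sets no variable on which $g_t(a,\cdot)$ depends. Therefore
$$y_t=g_t(a,v_{Z_t})=g_t(a,u_{Z_t}).$$
Thus $y$ solves the equations of $M_H$ in context $u$ under $j$, which is (2). ∎

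**Proof of Theorem 3.11:** Clearly (a) implies (b). To see that (b) implies (c), take the blocks. Suppose that the equations of $Y$ and $Y'$ in the pullback both depend on the exogenous variable $U$. By Theorem 3.5(b), so does the equation of some variable in each of their blocks. These two variables are joined by a bidirected edge.

Now assume (c). List the nodes of $\Gamma_H$ in a causal order $Y_1,\dots,Y_m$, write $Z_t$ for $Z_{Y_t}$, and let $\mathcal R(Y_t)=\{0,1\}^{Z_t}$. For $X\in Z_t$, let $\Phi_X$ be the set of all $\{0,1\}$-valued functions of the parents of $Y_t$ in $\Gamma_H$. For $X$ outside all the sets $Z_t$, let $\Phi_X=\{0,1\}$. Take $\mathcal R(X)=\Phi_X\times\{0,1\}$, and write $X=(\varphi_X,c_X)$.

For each bidirected edge of $\Gamma_H$, choose one edge of $\Gamma_L$ as in (c), and call the chosen edges *active*. The exogenous variables of $M_L$ are a variable $U_X=(\psi_X,d_X)$ with range $\mathcal R(X)$ for each node $X$, and a binary variable $U_e$ for each bidirected edge $e$ of $\Gamma_L$. With all sums taken modulo 2, the equation for $X$ is
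$$\varphi_X=\psi_X+\sum_{\text{active } e\ni X}U_e,\qquad c_X=d_X+\sum_{e\ni X}U_e+\sum_{X'\to X}c_{X'} .$$
This model is noisy, and its diagram is $\Gamma_L$.

Let $g_t(a,z)$ be the tuple obtained by applying each function $\varphi_X$ recorded in $z$, for $X\in Z_t$, to the values that $a$ gives the parents of $Y_t$. Define $\tau$ by the recursion in Theorem 3.10(a). Condition (b) of that theorem holds because $\Phi_X$ contains the constant functions. Condition (c) holds because fixing $X$ fixes one coordinate of $g_t(a,\cdot)$. So the theorem applies to the free model $N$ with the same endogenous variables as $M_L$.

The map $\tau$ reads only the components $\varphi_X$, whose equations involve no endogenous variables. Hence $\tau(M_L(u,i))=\tau(N(M_L(u),i))$ for all $u$ and $i$. Let $M_H$ have the exogenous variables of $M_L$ and, in context $u$, the equations
$$Y_t=g_t\big(Y_{<t},M_L(u)_{Z_t}\big).$$
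It follows that $M_H$ is a strong $\tau$-abstraction of $M_L$, with $\tau_{\mathcal U}$ the identity. The equation of $Y_t$ depends exactly on the parents of $Y_t$ in $\Gamma_H$, on $U_X$ for $X\in Z_t$, and on $U_e$ for the active edges $e$ with an endpoint in $Z_t$. So its diagram is $\Gamma_H$. ∎

**Proof of Theorem 3.13:** Choose $i\in\mathcal I_L$ with $\omega_\tau(i)=j$ and $i'\in\mathcal I_L'$ with $\omega_{\tau'}(i')=j$. Let $T=\mathrm{dom}(i)$ and $T'=\mathrm{dom}(i')$. We work in the slice of $u$, and identify a context with its tuple $w=(w_1,\dots,w_n)$ of noise values. Let $\beta(w)$ be the values of the shared variables in $\tau(M_L(w))$, or equivalently in $\tau'(M_L(w))$.

For each $X_k\in T$, the values $w_{<k}$ determine $X_{<k}$ in $M_L(w)$. So we can fix a function $\sigma_k$ such that $X_k$ has the value prescribed by $i$ in $M_L(w)$ whenever $w_k=\sigma_k(w_{<k})$. Define $\pi(w)$ coordinate by coordinate:
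$$\pi(w)_k=\begin{cases}\sigma_k(\pi(w)_{<k})&\text{if }X_k\in T,\\ w_k&\text{otherwise.}\end{cases}$$
As in the proof of (N), $M_L(\pi(w))=M_L(w,i)$. By (2), $\beta(\pi(w))$ gives the values of the shared variables in $M_H(\tau_{\mathcal U}(w),j)$; in particular, it agrees with $j$. Define $\pi'$ from $i'$ in the same way. We must show that $\beta(\pi(u))=\beta(\pi'(u))$.

Since the empty intervention is allowed, $\tau(M_L(w))=M_H(\tau_{\mathcal U}(w))$. So if $\beta(w)$ agrees with $j$, then (1), applied in $M_H$, gives $\beta(\pi(w))=\beta(w)$. The same holds for $\pi'$. Let $\rho=\pi\circ\pi'$. It follows that
$$\beta(\rho^n(w))=\beta(w)\quad\text{whenever }\beta(w)\text{ agrees with }j.\tag{6}$$

We claim that $\rho^n(w)=\rho^n(\tilde w)$ whenever $w$ and $\tilde w$ agree on the noise of all variables outside $T\cup T'$. That agreement is preserved by $\pi$ and $\pi'$. Suppose that $w$ and $\tilde w$ also agree on their first $r-1$ coordinates. Then $\pi'(w)$ and $\pi'(\tilde w)$ agree on their first $r-1$ coordinates, and also on coordinate $r$ unless $X_r\in T\setminus T'$. Applying $\pi$ preserves these agreements, and produces agreement on coordinate $r$ if $X_r\in T$. So $\rho(w)$ and $\rho(\tilde w)$ agree on their first $r$ coordinates. The claim follows by induction on $r$.

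The contexts $\pi(u)$ and $\pi'(u)$ both agree with $u$ outside the noise of $T\cup T'$. By (6) and the claim,
$$\beta(\pi(u))=\beta(\rho^n(\pi(u)))=\beta(\rho^n(\pi'(u)))=\beta(\pi'(u)).$$
This completes the proof. ∎
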